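# Shot noise sets the minimum time for ion channels to relay a bit across a model membrane

Claude

*Autonomous unpublished manuscript*

**Abstract.** A voltage-gated ion channel both reads the membrane potential and changes it, so a sheet of channels can act as a relay. We ask how quickly such a sheet can carry one bit over a distance $r$ when the gating rules are chosen freely. We use a linear model of an infinite, flat, leaky membrane. Its channels sit on a square lattice, pass bounded currents, and read the voltage through white shot noise and Johnson–Nyquist noise. For fixed parameters and large $r$, we prove that the least time is $2^{\sqrt{8\log_2 r}}$, up to powers of $\log r$. The lower bound holds for all causal gating rules. The matching scheme requires channels to share a clock and to amplify their readings before any signal has reached them. If the channels are instead quiet at rest, with sufficiently rare false alarms, the bit travels at a bounded speed. This bound is set by the voltage resolution of a single channel.

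## I. Introduction

Thermal noise limits what a cell can learn about its surroundings. Berg and Purcell made this quantitative for chemical sensing by studying an idealized instrument, so that their answer would not depend on molecular details [1]. Bryant and Machta analyzed the cost of sending an electrical signal from one ion channel to another [2]. Betancourt and Machta then found that a channel which measures nearby charge is limited mainly by shot noise, and that averaging over many channels can remove this noise [3].

In Ref. [3] the average over channels is simply made available. On a membrane, channels must exchange their readings through the same noisy voltage that they are trying to measure, and this takes time. Here we ask what that implies for signaling. *If every channel may follow any gating rule, how long does it take to move one bit a distance $r$?* Studies of noise in traveling waves generally start from specified kinetics [4,5], and do not address this question.

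The closest results concern light cones [6] in systems with power-law couplings, including classical Hamiltonian lattices [7]. Channels on a flat membrane are coupled as $r^{-3}$. For this exponent in two dimensions, long-range first-passage percolation covers a distance $r$ in a time that is a power of $\log r$ [8,9]. The same is true of optimal quantum state transfer [10]. Both problems have times of the form $e^{\Theta(\sqrt{\log r})}$ at the exponent 4, as two-sided bounds in Ref. [8] and as a protocol in Ref. [10]. Frobenius light cones are tighter [11], but do not constrain relays prepared in a chosen state [10]. Interacting diffusions can be compared with percolation through relative entropy [12], but at our exponent percolation is itself polylogarithmically fast.

We find that the membrane is slower than any of these polylogarithmic laws, although it has no finite speed limit. We determine its relay time including the constant in the exponent. We then show that a finite speed limit appears when channels must be quiet at rest.

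## II. Dynamics of a membrane with active channels

We combine the flat-membrane dynamics of Refs. [2,3] with the leak and noise model used for collective sensing in Ref. [3]. The membrane has capacitance per area $c$ and leak time $\tau$, and the bulk has conductivity $\alpha$. Channels of width $\sigma$ occupy a finite subset $\mathcal C$ of a square lattice of density $\nu$. The voltage produced by their currents obeys

$$\partial_tV(\mathbf k)=-\Big(v_0|\mathbf k|+\frac1\tau\Big)V(\mathbf k)+\frac1c\sum_{j\in\mathcal C}I_j(t)\,e^{-\mathrm i\mathbf k\cdot j-|\mathbf k|^2\sigma^2/2},\qquad v_0:=\frac{\alpha}{2c},\tag{1}$$

and vanishes at $t=0$. Each channel reads this voltage averaged over its Gaussian profile. The reading also contains the equilibrium Johnson–Nyquist voltage $\xi_j$ and independent white shot noise of spectral density $S>0$. For the sensor of Ref. [3], $S=\epsilon\tau_Dk_BT/(16\pi c^2\sigma^2l_D)$, where $\epsilon$ is the permittivity and $\tau_D,l_D$ are the Debye time and length.

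Currents may have either sign and satisfy $|I_j|\le I_0$. There are then two voltage scales:

$$V_{\max}:=\frac{\nu I_0\tau}{c},\qquad \delta V:=\sqrt{S/\tau}.\tag{2}$$

The first is the mean voltage of a fully active membrane. The second is the shot-noise resolution of one channel in one leak time.

We choose units in which the lattice spacing, $\tau$, $I_0$ and $\delta V$ equal one. The record $Y_j$ of channel $j$ then satisfies

$$dY_j=\Big[\sum_{i\in\mathcal C}\int_0^tK(j-i,t-s)I_i(s)\,ds+\xi_j(t)\Big]dt+dW_j,\tag{3}$$

where the $W_j$ are independent Brownian motions. The kernel $K$ is positive, and its time integral decays as the inverse cube of distance.

A *gating rule* is any measurable rule that sets $I_j(t)\in[-1,1]$ from the record $Y_j$ up to time $t$. Rules may differ between channels and may depend on time. They may also use shared random numbers that are independent of the message and the thermal noise.

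## III. Physical limits on relay time

At time zero a sender channel is given a uniformly random bit. A receiver channel lies $r$ sites away along a lattice axis and must guess the bit from its own record. Let $T(r)$ be the infimum of the times at which it can succeed with probability $3/4$, over all finite sets $\mathcal C$ and all gating rules.

Without noise, $T(r)$ would vanish, since Eq. (1) produces a voltage everywhere at once. With noise and no relays, the receiver would have to integrate for a time of order $r^6$.

**Theorem 1.** *Fix the parameters of the model (1)–(3). There is a constant $C$ such that, for all sufficiently large $r$,*

$$\frac{2^{\sqrt{8\log_2r}}}{(\log_2r)^{C}}\;\le\;T(r)\;\le\;2^{\sqrt{8\log_2r}}\,(\log_2r)^6.\tag{4}$$

*At the time on the left, the success probability is at most $1/2+o(1)$, uniformly over channel sets and gating rules. This remains true if every channel at distance at least $r$ from the receiver is given the bit at time zero.*

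*By the time on the right, suitable rules on the full lattice disc of radius $3r$ around the sender inform every channel within distance $r$, with probability $1-o(1)$.*

The range reached in time $t$ is therefore $t^{(1/8+o(1))\log_2t}$. The proof is in the Supplemental Material. Here we explain where the formula comes from.

A patch of radius $L$ whose channels act together produces a voltage of order $L^2\cdot L^{-3}=1/L$ on a neighboring patch. That patch contains about $L^2$ channels, so its averaged shot noise is also of order $1/L$. The two patches can thus communicate equally well at every scale. The delay comes from forming the average.

Let $\rho(t)$ be the largest radius over which a channel can effectively pool readings in time $t$. We call it the *aperture*. At time $s$, the currents are correlated over about $\rho(s)$, so the voltage arriving from beyond a distance $L$ fluctuates by about $\rho(s)/L^2$. In the remaining time, a receiver can resolve voltages down to about $1/[\rho(t-s)\sqrt t\,]$. Readings from beyond $L$ matter only if the first quantity exceeds the second. This suggests

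$$\rho(t)^2\approx\sqrt t\,\max_s\rho(s)\rho(t-s).\tag{5}$$

With the maximum at $s=t/2$, each doubling of time multiplies the aperture by $t^{1/4}$. Summing over doublings gives $\log_2\rho\approx(\log_2t)^2/8$.

Splitting the time around one long jump is familiar from long-range growth [8,9]. The new feature is the square-root averaging on both sides of the jump. The main work in the proof is to establish it for channels with arbitrary nonlinearity, memory and feedback.

## IV. Collective amplification

To attain the bound, a channel must hear distant channels over its neighbors, whose signals are much stronger. Suppose each channel $i=(i_1,i_2)$ stores a number $x_i$. In three successive time slots it passes currents proportional to $x_i$, $x_i\cos(i_1/L)$ and $x_i\sin(i_1/L)$. Channel $j$ can combine its three readings to obtain

$$\sum_iJ_\theta(j-i)\Big[1-\cos\frac{j_1-i_1}{L}\Big]x_i+\text{noise},\tag{6}$$

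where $J_\theta$ is the response averaged over a slot of length $\theta$. The bracket suppresses nearby channels. What remains is an average over a distance $L$, with total weight of order $1/L$.

This operation is used recursively. To average on a large scale, the channels first average on a smaller scale, which lowers the noise and leaves room to amplify. They then apply Eq. (6). Finally, they average on the smaller scale again to recover the weak result. Each level roughly doubles the time and achieves the gain in Eq. (5).

The scheme borrows three ideas from wireless networks: hierarchical cooperation [13], the use of superposition to compute sums [14], and repeated analog amplification [15].

## V. Channels that are quiet at rest

In this scheme, channels far ahead of the signal are already transmitting amplified noise. We now ask what happens if this is forbidden. Define the *false-alarm probability* of a channel as the probability that it would pass any current during $[0,t]$ if its record contained only thermal noise.

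**Theorem 2.** *In the model (1)–(3), place the sender at the origin. Suppose every other channel has false-alarm probability at most $p$. In physical units, set*

$$v_*:=C_0\Big(\frac{\alpha}{2c}+\frac\sigma\tau\Big)\frac{V_{\max}}{\delta V},\tag{7}$$

*where $C_0$ is a sufficiently large numerical constant. With probability at least $1-2|\mathcal C|\sqrt p$, no channel $j$ passes current before time $\min(t,|j|/v_*)$. A receiver at distance $r>v_*t$ succeeds at time $t$ with probability at most*

$$\frac12+2|\mathcal C|\sqrt p+\sqrt{\frac{v_*\tau}{r-v_*t}}.\tag{8}$$

When $p\ll|\mathcal C|^{-2}$, the membrane therefore has a finite maximum conduction velocity. The bound is essentially the passive velocity $\alpha/2c$ times the number of voltage levels that one channel can distinguish. We do not claim that it is attained.

## VI. Discussion

In this model, shot noise does not by itself impose a conduction velocity. It imposes the weaker law (4), because channels can use the membrane to pool their measurements. Requiring quiet channels restores a finite velocity, controlled by the single-channel accuracy computed in Ref. [3].

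The lower bound uses only independent shot noise, bounded currents and the $r^{-3}$ envelope of the coupling. It holds for each realization of the Johnson–Nyquist noise. A better local sensor would change $S$ but would leave the form of Eq. (4) unchanged.

These results describe an idealized instrument. Theorem 1 is asymptotic, and we have not determined the power of $\log r$. For the parameters of Ref. [3], $v_0=50$ m/s, and the steady $r^{-3}$ tail begins near $v_0\tau=5$ cm, well beyond the size of a soma. The fast scheme needs clocks, knowledge of position and analog memory. The model also omits electromagnetic retardation, which must take over at sufficiently large distances.

For quiet channels, the same parameters give $\delta V\approx0.2$–$0.9$ mV. With $V_{\max}=100$ mV, the scale $v_0V_{\max}/\delta V$ is several km/s or more, far above nerve conduction velocities. Whether thermal noise constrains real axons requires a treatment of their geometry and gating kinetics.

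---

# Supplemental Material

## S1. Introduction

Section S2 collects the properties of the membrane that we need. Sections S3 and S4 prove the two halves of Theorem 1, and Section S5 proves Theorem 2. Two technical lemmas are proved in Section S6.

### 1. Notation

- We use the units of Eq. (3), and $\log$ means $\log_2$. Relative entropies are in nats.
- $C$ denotes a constant that depends only on the model parameters and may change between lines.
- $B(R)=\{j:|j|\le R\}$ is a disc in the lattice.
- The *energy* of a field $u$ is $\sum_j\int_0^tu_j(s)^2\,ds$.
- Distances between probability laws are in total variation.

### 2. Facts from stochastic calculus

Let $b=(b_j)$ be a progressively measurable functional of $Y$ with bounded energy. We use the following standard facts [16,17].

- There is a unique law $P$ under which the processes $W_j=Y_j-\int b_j\,ds$ are independent Brownian motions.
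- Every square-integrable function of $Y$ has a representation $F=EF+\sum_j\int\phi_j\,dW_j$, with $\phi$ adapted to $Y$.
- For a set $G$ of channels, the records $Y_G$ form a Brownian motion with drift $E[b_j(s)\mid Y_G[0,s]]$ in their own filtration.
- Adding a drift $u$ of bounded energy $\mathcal E$ gives a law $P^u$ with density $\exp(\sum_j\int u_j\,dW_j-\mathcal E/2)$ relative to $P$. The relative entropy is $H(P|P^u)=E\mathcal E/2$.

If $\mathcal E\le1$, this density has second moment at most $e$. For $X\ge0$ we then have

$$E^uX\le(e\,EX^2)^{1/2}.\tag{S1}$$

For any bounded energy,

$$\|P-P^u\|\le C\,E\sqrt{\mathcal E}.\tag{S2}$$

To see this, write the distance as $E(1-Z)_+\le E\min(1,|\ln Z|)$, where $Z$ is the density. Then apply the Burkholder–Davis–Gundy inequality and $\min(1,\mathcal E)\le\sqrt{\mathcal E}$.

## S2. The response kernel and Johnson–Nyquist noise

Solving Eq. (1) gives $K(z,s)=Ae^{-s}f_s(z)$, where $A=V_{\max}/\delta V$. The probability density $f_s$ is the Poisson kernel

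$$\frac{v_0s}{2\pi(v_0^2s^2+|z|^2)^{3/2}}$$

convolved with a Gaussian of variance $2\sigma^2$ per coordinate. Gaussian smoothing removes the singularity at the origin and preserves an inverse-cube tail. Lattice sums of a translated Gaussian are uniformly bounded. For $J(z):=J_0(1+|z|)^{-3}$ with a suitable $J_0$, we therefore have

$$\frac{J(z)}C\le\int_0^1K(z,s)\,ds\le\int_0^\infty K(z,s)\,ds\le J(z),\qquad\sum_zK(z,s)\le Ce^{-s}.\tag{S3}$$

We write $\kappa=\sum_zJ(z)$. For $L\ge1$,

$$\sum_{|z|>L}J(z)\le\frac CL,\qquad\Big(\sum_{|z|>L}J(z)^2\Big)^{1/2}\le\frac C{L^2}.\tag{S4}$$

The field $\xi$ is centered, Gaussian, continuous in time and independent of $W$. By the fluctuation-dissipation theorem, its spectrum is proportional to $e^{-|\mathbf k|^2\sigma^2}\gamma/(\gamma^2+\omega^2)$, where $\gamma=1+v_0|\mathbf k|$. This remains bounded after summation over the reciprocal lattice. Hence, for deterministic $u$,

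$$\operatorname{Var}\sum_j\int u_j\,(\xi_j\,ds+dW_j)\le C\sum_j\int u_j^2\,ds.\tag{S5}$$

## S3. The lower bound on relay time

### 1. Networks and their aperture

Condition on the bit, on $\xi$, and on the random numbers used by the rules. The drift in Eq. (3) then takes the form

$$b_j(s)=g_j(s)+\sum_i\beta_{ji}(s),\qquad|\beta_{ji}|\le J(j-i).\tag{S6}$$

Here the *field* $g_j$ is bounded and deterministic. The *coupling* $\beta_{ji}(s)$ depends only on $Y_i[0,s]$, and its length is $|i-j|$.

We call any system of the form (S6) a *network*. Convex combinations of network drifts are network drifts. Fixing a past $y=Y[0,s]$ and restarting from it gives another network $P_y$, which is the conditional law of the future.

Fix a sufficiently large $N$ and put $\Lambda=\lceil\log N\rceil$. Until Section S3.6, all networks have diameter and duration at most $N$. Constants do not depend on $N$ or on the fields $g_j$.

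An *observable at $x$* is a function $F$ of $Y_x$ with $|F|\le1$. Its martingale integrand $\phi$ divides its variance among the noise sources. Define

$$\Theta(t,R)^2:=\sup E\sum_{|j-x|\ge R}\int\phi_j^2\,ds,\qquad\rho(t):=1+\sum_{n\ge0}2^n\,\Theta(t,2^n).\tag{S7}$$

The supremum is over all networks of duration at most $t$ and all their observables. We have $\Theta\le1$, and $\Theta=0$ for $R>N$. Thus $\rho$ is finite and nondecreasing.

### 2. Response and fluctuations

Divide the lattice into shells $D_{-1}=\{0\}$ and $D_n=\{z:2^n\le|z|<2^{n+1}\}$. Put $\Theta_{-1}=1$ and $\Theta_n(t)=\Theta(t,2^n)$. Then $\sum_n\Theta_n(t)|D_n|^{1/2}\le C\rho(t)$.

Suppose $b$ and $b+u$ are network drifts, and $F$ is an observable at $x$. Differentiating the Girsanov density along $b+\theta u$ and using the Itô isometry gives $\partial_\theta E^{\theta u}F=E^{\theta u}\sum_j\int u_j\phi_j^\theta\,ds$. Applying Cauchy–Schwarz on each shell yields

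$$|E^uF-EF|\le\sup_{0\le\theta\le1}\sum_n\Theta_n(t)\Big(E^{\theta u}\sum_{j\in x+D_n}\int u_j^2\,ds\Big)^{1/2}\le C\sqrt t\,\rho(t)\,\|u\|_\infty.\tag{S8}$$

The aperture also controls fluctuations. If each $F_x$ is an observable at $x$ and the $a_x$ are constants, then

$$\Big(\operatorname{Var}\sum_xa_xF_x\Big)^{1/2}\le C\rho(t)\Big(\sum_xa_x^2\Big)^{1/2}.\tag{S9}$$

Indeed, the integrand of the sum is $\sum_xa_x\phi_j^x$. Its part with $j-x\in D_n$ has squared norm

$$E\sum_j\int\Big(\sum_{x\in j-D_n}a_x\phi^x_j\Big)^2ds\le|D_n|\,\Theta_n(t)^2\sum_xa_x^2.$$

Adding the norms of these parts proves Eq. (S9).

### 3. Truncating a network

Let $1\le\ell\le N$ and $L=w\ell$, where $w\ge C_*\Lambda(1+t)$ and $C_*$ is a large constant.

**Cutting.** Suppose the channels in a set $D$ have drifts of the form (S6), with no coupling longer than $\ell$. The other drifts may be arbitrary, with bounded energy. Delete the couplings that enter $D$ from outside, so that $D$ becomes an autonomous network. Let $G$ be at distance at least $L$ from every channel outside $D$. Then the law of $Y_G$ changes by at most $N^{-2}$.

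To prove this, note that the deletion costs relative entropy at most $CN^3$. Within $D$, it changes only drifts that are within $\ell$ of an outside channel. Lemma 1 therefore bounds the relative entropy on $G$ by $CN^5e^{e\kappa^2t-w+1}$. Pinsker's inequality gives the claim when $C_*$ is large.

**Truncation.** Let $P^{[x]}$ be the network obtained from $P$ by deleting all couplings longer than $\ell$ and all channels at distance at least $L$ from $x$. The first deletion changes each drift by at most $C/\ell$. Applying Eq. (S8) and then cutting, we find for any observable at $x$ that

$$|EF-E^{[x]}F|\le C(1+\sqrt t\,)\,\frac{\rho(t)}{\ell}.\tag{S10}$$

### 4. Influence from a distance

Fix $t$ and $R\le N$, and set

$$w=C_*\Lambda(1+t),\qquad L=\frac R{3\Lambda},\qquad\ell=\frac Lw,\qquad t'=\frac t\Lambda.$$

Assume $\ell\ge1$. A *probe* is an additional drift $h$ of energy at most one that vanishes on $|j|<R$. It may depend on the past of all the records. We will bound its effect on an observable at the origin.

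For a network $P$, let $P^\circ$ be the network in which each coupling longer than $L$ is replaced by its mean under $P$. These means are absorbed into the fields $g_j$. In particular, $(P^\circ)^\circ=P^\circ$.

**One short window.** *Let $P$ have duration $t'$, and let $0\le R'\le R-3L$. There is a law $\hat P$, determined by the fields and couplings of $P^\circ$ within $B(R'+3L)$, with the following property. For every probe $h$, the laws of the records in $B(R')$ under $P^h$ and $\hat P$ differ by at most*

$$\varepsilon:=C\sqrt t\,(1+\sqrt t\,)\,\frac{R\,\rho(t')}{\ell^2}+N^{-2}.\tag{S11}$$

To construct $\hat P$, take $j\in B(R'+L)$ and $|i-j|>\ell$. Define $\hat\beta_{ji}(s)$ as the mean of $\beta_{ji}(s)$, computed under $P$ if $|i-j|>L$ and under $(P^\circ)^{[i]}$ otherwise.

The drifts of $P$ and $P^\circ$ differ by at most $C/L$. Equations (S8) and (S10) thus give

$$|E\beta_{ji}(s)-\hat\beta_{ji}(s)|\le CJ(j-i)(1+\sqrt t\,)\rho(t')/\ell.$$

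Put $\delta_j=\sum_{|i-j|>\ell}(\beta_{ji}-\hat\beta_{ji})$ on $B(R'+L)$, and $\delta_j=0$ elsewhere. By Eq. (S4), the mean of $\delta_j(s)$ under $P$ is at most $C(1+\sqrt t\,)\rho(t')/\ell^2$ in absolute value. By Eqs. (S4) and (S9), its standard deviation obeys the same bound. The energy $\mathcal E$ of $\delta$ therefore satisfies

$$(E\mathcal E)^{1/2}\le CR\sqrt t\,(1+\sqrt t\,)\rho(t')/\ell^2.$$

Now subtract $\delta$ from the drift of $P^h$. By Eqs. (S2) and (S1), the law changes by at most $CE^h\sqrt{\mathcal E}\le C(E\mathcal E)^{1/2}$. After this subtraction, the channels in $B(R'+L)$ have deterministic fields and no coupling longer than $\ell$. The probe does not act on them.

Cutting this disc off changes the law in $B(R')$ by at most $N^{-2}$. The resulting autonomous network is $\hat P$. Its construction uses $P^\circ$ only within $B(R'+3L)$, which proves the claim.

**Joining the windows.** Now let $P$ have duration $t$, and let $F$ be an observable at the origin. For $0\le k\le\Lambda$, put $s_k=kt'$ and $R_k=3L(\Lambda-k)$. For a past $y=Y[0,s_k]$, let $\Psi_k(y)$ be the mean of $F$ under $(P^\circ)_y$. We first show that

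$$|\Psi_k(y)-\Psi_k(y')|\le4(\Lambda-k)\varepsilon\quad\text{whenever }y=y'\text{ on }B(R_k).\tag{S12}$$

This holds for $k=\Lambda$. For smaller $k$, the two restarted networks have no coupling longer than $L$, and they agree within $B(R_{k+1}+3L)$. They therefore share the same $\hat P$ over the next window. We can realize them on one probability space so that their records agree on $B(R_{k+1})$, except with probability $2\varepsilon$. Since $|\Psi_{k+1}|\le1$, downward induction proves Eq. (S12).

Next, let $U_j=\sum_{|i-j|>L}\beta_{ji}$ be the far field. For $s\in[s_k,s_{k+1}]$, define

$$u_j^y(s):=E[U_j(s)\mid y]-EU_j(s),$$

with both means taken under $P$. Once $y$ is fixed, this field is deterministic. Over this window, $(P_y)^\circ$ is exactly $(P^\circ)_y$ with $u^y$ added.

Let $\Psi_k^u(y)$ be the mean of $F$ under $(P^\circ)_y$ with $u^y$ added during this window only. Conditional on $y$, the law $P^h$ over the window is $P_y$ with a probe. The networks $P_y$ and $(P_y)^\circ$ share the same $\hat P$. The argument used for Eq. (S12) therefore gives

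$$\big|E^h[\Psi_{k+1}\mid y]-\Psi_k^u(y)\big|\le4\Lambda\varepsilon.\tag{S13}$$

Both $\Psi_k^u(y)$ and $\Psi_k(y)$ are means in networks of duration $t-s_k$. By the first inequality in Eq. (S8),

$$|\Psi_k^u(y)-\Psi_k(y)|\le\sum_n\Theta_n(t-s_k)\Big(\sum_{j\in D_n}\int_{s_k}^{s_{k+1}}(u_j^y)^2ds\Big)^{1/2}.$$

Equations (S4) and (S9) give $E[u_j^y(s)^2]\le\operatorname{Var}U_j(s)\le C\rho(s_{k+1})^2/L^4$. Averaging each shell under $P^h$ with Eq. (S1), we obtain

$$E^h|\Psi_k^u-\Psi_k|\le C\sqrt t\,\frac{\rho(s_{k+1})\rho(t-s_k)}{L^2}.\tag{S14}$$

Since $\Psi_0=E^\circ F$ and $\Psi_\Lambda=F$, summing Eqs. (S13) and (S14) over $k$ bounds $|E^hF-E^\circ F|$. The same bound holds for $h=0$. Consequently,

$$|E^hF-EF|\le C\Lambda^2\varepsilon+\frac{C\Lambda\sqrt t\,\Pi(t)}{L^2},\qquad\Pi(t):=\max_{0\le k<\Lambda}\rho(s_{k+1})\rho(t-s_k).\tag{S15}$$

This also covers networks of shorter duration, which can be extended with zero drift.

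### 5. Growth of the aperture

Lemma 2 converts Eq. (S15) into a bound on $\Theta$. Combining it with $\Theta\le1$, we find for $3\Lambda w\le R\le N$ that

$$R\,\Theta(t,R)\le\Lambda^C\Big[\min\Big(R,\frac{\sqrt t\,\Pi(t)}R\Big)+t^{1/2}(1+t)^{5/2}\rho(t/\Lambda)+1\Big].$$

The minimum is at most $t^{1/4}\Pi(t)^{1/2}$. There are at most $\Lambda+1$ such radii in Eq. (S7), and the smaller radii contribute at most $6\Lambda w$. We obtain a rigorous version of the upper bound in Eq. (5):

$$\rho(t)\le\Lambda^{C_1}\Big[1+t+t^{1/4}\Pi(t)^{1/2}+t^{1/2}(1+t)^{5/2}\rho(t/\Lambda)\Big],\qquad0<t\le N.\tag{S16}$$

This inequality supplies its own initial condition. Take $t_0=\Lambda^{-4C_1-4}$. Since $\Pi(t_0)\le\rho(t_0)^2$, the last two terms contribute at most $\rho(t_0)/2$. Hence $\rho(t_0)\le4\Lambda^{C_1}$.

For $t\ge t_0$, write $x=\log(t/t_0)$. Both $1$ and $t$ are at most $2^x$, so

$$\rho(t)\le\Lambda^{C_2}\max\big\{2^{x/4}\Pi(t)^{1/2},\;2^{3x}\rho(t/\Lambda)\big\}.\tag{S17}$$

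Put $\mu=\log\Lambda$ and $x_0=(4C_2+4)\mu$. On $[t_0/\Lambda,N]$ define

$$\Phi(t):=\tfrac18\big[\log(t/t_0)+x_0\big]^2,\qquad\Omega:=\sup\,(\log\rho-\Phi).$$

For large $N$, the function $\Phi$ is increasing and concave in $t$ on this interval. We claim that $\Omega\le0$.

For $t\le t_0$ we have $\log\rho\le2+C_1\mu\le\Phi$. For $t\ge t_0$, put $z=x+x_0$. When $N$ is large, $24\le\mu\le z\le3\Lambda$. The two times in each term of $\Pi(t)$ lie in $[t/\Lambda,t]$ and have mean $t(1+1/\Lambda)/2$. Concavity gives

$$\tfrac12\log\Pi(t)\le\Omega+\tfrac18(z-1+2/\Lambda)^2\le\Omega+\Phi(t)-z/4+2.$$

We also have

$$\log\rho(t/\Lambda)\le\Omega+\tfrac18(z-\mu)^2\le\Omega+\Phi(t)-3z.$$

Substitution in Eq. (S17) yields

$$\log\rho(t)-\Phi(t)\le\Omega+C_2\mu+2-x_0/4\le\Omega-1.$$

Thus $\Omega\le\max(0,\Omega-1)$. Since $\Omega$ is finite, the claim follows. We have proved that

$$\log\rho(t)\le\tfrac18\big(\log t+C_3\log\Lambda\big)^2,\qquad1\le t\le N.\tag{S18}$$

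### 6. Removing the restriction on system size

Place the receiver at the origin, and let $F=\pm1$ be its guess. Put

$$z=\sqrt{8\log r},\qquad t=2^z(\log r)^{-C_3-1},\qquad r_k=r^{2^k}.$$

Any finite network lies in some disc $B(r_{k+1})$. Truncate it around the origin using $N=2r_{k+1}$, $L=r_k$ and $w=C_*\Lambda(1+t)$. Repeat this with decreasing $k$, down to $k=0$.

At step $k$ we have $\Lambda\le2^{k+2}\log r$. By Eq. (S10), the mean of $F$ changes by at most $C\Lambda t^{3/2}\rho(t)/r_k$. By Eq. (S18), the logarithm of this error is at most

$$\tfrac18\big[z-\log\log r+C_3(k+2)\big]^2-\tfrac18\,2^kz^2+2z+k.$$

For large $r$, this is at most $-2^kz$ for every $k\ge0$. For $k=0$ the terms in $z^2$ cancel, and $-\frac14z\log\log r$ dominates. For $k\ge1$ the squared bracket is at most $\frac34\,2^kz^2$.

The errors therefore sum to $o(1)$, uniformly over networks. The final network contains only channels at distance less than $r$, so it does not depend on the bit. The means of $F$ for the two bit values thus differ by $o(1)$. Averaging over $\xi$ and the random numbers proves the lower bound in Theorem 1. ∎

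## S4. A relay scheme that attains the bound

Place the sender at the origin and take $\mathcal C=B(3r)$. Let $n$ be the least positive integer with $n(n+1)/8\ge\log r$, so that $n\le\sqrt{8\log r}+1$. Put $X=n^4$, and denote the bit by $\chi=\pm1$.

### 1. One round

Channels pass constant currents during slots, which are separated by pauses of length $n^3$. By Eq. (S3), the voltage left over from earlier slots is at most $Ce^{-n^3}$. The scheme will last at most $Cn^{11}2^n$. Omitting this residual voltage during slots therefore costs relative entropy at most $Cr^2n^{11}2^ne^{-2n^3}=o(1)$, and we omit it from now on.

In a slot of length $\theta\ge2$, the mean reading of channel $j$ is

$$\sum_iJ_\theta(j-i)I_i+\theta^{-1/2}\zeta_j,\qquad J_\theta(z):=\int_0^\theta(1-s/\theta)K(z,s)\,ds.$$

Equation (S3) gives $J/C\le J_\theta\le J$. By Eq. (S5), the variables $\zeta$ for all channels and slots are jointly Gaussian, with covariance matrix at most $C$ times the identity.

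A *round* at scale $L\ge1$ consists of three slots, with currents

$$x_i/X,\qquad(x_i/X)\cos(i_1/L),\qquad(x_i/X)\sin(i_1/L).$$

Currents are clipped to $[-1,1]$. We analyze the unclipped scheme, and then check that clipping is unlikely to occur.

Channel $j$ combines its three readings with coefficients $1$, $-\cos(j_1/L)$ and $-\sin(j_1/L)$. This produces the kernel $J_\theta(z)[1-\cos(z_1/L)]$. Its total mass is at least $1/(CL)$, as one sees from the sites with $L\le z_1\le3L$ and $|z_2|\le L$. It is at most $C/L$, because $1-\cos(z_1/L)\le2\min(1,|z|^2/L^2)$.

Let $\pi_L$ be this kernel normalized to unit mass. The same estimates give

$$\|\pi_L\|_2\le\frac{C\sqrt{\log2L}}L,\qquad\sum_{|z|>u}\pi_L(z)\le\frac{CL}u.\tag{S19}$$

After rescaling, a round with gain $\gamma$ performs the update

$$x\longmapsto\gamma\,\pi_L*x+\eta\quad\text{on }\mathcal C,\tag{S20}$$

with $x=0$ outside $\mathcal C$. We take $\theta\ge C(X\gamma L)^2$ in each round. The Gaussian variables $\eta$ for all rounds then have joint covariance at most the identity.

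### 2. Doubling the informed radius

Let $R_0$ be a large constant. Suppose all channels in $B(R)$ know the bit, where $2R_0\le R<r$. Define

$$L_m:=\min\big(2^{m(m+1)/8},R/R_0\big),\qquad q_m:=L_m/L_{m-1}.$$

Let $M\le n$ be the first index with $L_M=R/R_0$. Then $1\le q_m\le2^{m/4}$, with equality on the right for $m<M$.

A round of *level* $m$ has scale $L_m$ and gain $q_m/L_{m-1}$. Its gain times its scale is $q_m^2$, so slots of length $CX^22^m$ suffice.

Start from $x_j=\chi X/(2L_M)$ on $B(R)$ and $x_j=0$ elsewhere. Run rounds $a=1,\dots,2^M-1$. The level of round $a$ is the position of the lowest nonzero binary digit of $a$, counting positions from one. The levels are thus $1,2,1,3,1,2,1,\dots$.

The product of the first $a$ gains is

$$\Gamma(a)=\prod_{m:\ \text{digit }m\text{ of }a\text{ is }1}q_m.\tag{S21}$$

Indeed, a round of level $m$ turns on digit $m$ and turns off all lower digits. This multiplies the right side by $q_m/L_{m-1}$. In particular, $\Gamma\le L_M$, with equality after the last round.

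Each stored value is the sum of a signal part, which comes from the initial condition, and a noise part, which is linear in $\eta$. The signal part never exceeds $X/2$ in absolute value.

**Noise.** Consider the noise injected in round $a'$ and observed after round $a>a'$. Let $m$ be the highest digit at which $a$ and $a'$ differ. One of the rounds $a'+1,\dots,a$ has level $m$, and

$$\frac{\Gamma(a)}{\Gamma(a')}\le\frac{L_m}{\Gamma(a'\bmod2^{m-1})}.$$

By Young's inequality and Eq. (S19), the convolution of the intervening kernels has $\ell^2$ norm at most $Cn/L_m$. Restriction to $\mathcal C$ only decreases its nonnegative entries.

For fixed $a$ and $m$, the residue $a'\bmod2^{m-1}$ determines $a'$. Each noise part therefore has variance at most

$$1+Cn^2\sum_{m\le M}\prod_{l<m}(1+q_l^{-2})\le Cn^3.\tag{S22}$$

There are at most $e^{Cn^2}$ stored values over all channels, rounds and doublings. By a Gaussian union bound, all their noise parts are at most $n^3$ in absolute value, with probability $1-o(1)$. On this event $|x_j|\le X$, and no current is clipped.

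**Signal.** Fix $j\in B(2R)$. Consider a random walk from $j$ that takes one independent step for each round, drawn from that round's kernel, in reverse order. The final signal at $j$ equals $\chi X/2$ times the probability that this walk stays in $\mathcal C$ and ends in $B(R)$.

By Eq. (S19), a step $Z$ of level $m$ satisfies $E\min(1,2|Z|/R)\le C\sqrt{L_m/R}$. There are $2^{M-m}$ such steps. The probability that the steps of level below $M$ have total length greater than $R/2$ is thus at most

$$C\sum_{m<M}2^{M-m}\sqrt{L_m/R}\le\frac C{\sqrt{R_0}}\sum_{l\ge0}2^{\,l-l^2/16}.$$

We fix $R_0$ large enough that this is at most $1/2$.

Independently, the single step of level $M$ lies within $R/2$ of $-j$ with probability at least $1/(CR_0)$. To see this, note that for large $R_0$ a fixed fraction of the sites in that disc have $\cos(z_1/L_M)\le0$. Each of them carries probability at least $L_M/(CR^3)$.

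When both events occur, the walk stays in $B(3R)$ and ends in $B(R)$. The final signal therefore has sign $\chi$ and size at least $n^4/(CR_0)$. For large $r$ this exceeds the noise, so every channel in $B(2R)$ recovers the bit from the sign of $x_j$.

### 3. Total time

To begin, the sender passes current $\chi$ for one slot of length $X^2$. The signs of the readings inform the fixed disc $B(2R_0)$ with probability $1-o(1)$.

At most $\log r\le n^2$ doublings then cover $B(r)$. Each takes time at most

$$\sum_{m\le M}3\cdot2^{M-m}\,(CX^22^m+n^3)\le Cn^92^n.$$

The total is at most $Cn^{11}2^n$. For large $r$ this is below the right side of Eq. (4), which completes the proof of Theorem 1. ∎

## S5. Quiet channels

The density $f_u$ is radially nonincreasing, since it is a convolution of two such densities. For a lattice site $z\ne0$, its value is therefore at most its mean over the disc of radius $1/4$ centered at $z-z/(4|z|)$. These discs are disjoint, and each lies outside radius $|z|/2$.

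The Poisson kernel has mass at most $v_0u/D$ outside radius $D$, and the Gaussian has mass at most $2\sigma/D$ there. For a numerical constant $C'$ and every $D>0$, it follows that

$$\sum_{z\ne0,\ |z|\ge D}f_u(z)\le C'\,\frac{v_0u+\sigma}D.\tag{S23}$$

Take $C_0=\sqrt\pi\,C'$ in Eq. (7). Modify the membrane by forcing each current $I_i$ to vanish before time $|i|/v_*$. Let $\mathcal A_j$ be the event that the original rule of channel $j$ calls for current before time $\min(t,|j|/v_*)$.

Outside $\bigcup_j\mathcal A_j$, the original and modified systems have the same drifts, and hence the same Girsanov densities. This union thus has the same probability in both systems, and that probability bounds the distance between their laws. We may therefore work in the modified system.

Consider channel $j$ at a time $s$ with $d:=|j|/v_*-s>0$. A channel $i$ that was active at time $s-u$ satisfies $|j-i|\ge v_*(d+u)$. By Eq. (S23), the voltage that all currents produce at $j$ is at most

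$$\frac{C'A}{v_*}\int_0^\infty e^{-u}\,\frac{v_0u+\sigma}{d+u}\,du\tag{S24}$$

in absolute value. As a function of $d>0$, $(d+u)^{-1}$ has $L^2$ norm $u^{-1/2}$. By Minkowski's inequality, the expression (S24) has $L^2$ norm at most $\sqrt\pi\,C'A(v_0+\sigma)/v_*=1$.

Before time $\min(t,|j|/v_*)$, the record of $j$ is thus thermal noise plus a drift of energy at most one. If this drift is removed, $\mathcal A_j$ has probability at most $p$. Equation (S1) gives $P(\mathcal A_j)\le\sqrt{ep}$, and a union bound proves the first assertion of Theorem 2.

The expression (S24) is also at most $1/d$. At a receiver with $r>v_*t$, the signal up to time $t$ therefore has energy at most $v_*/(r-v_*t)$. By Pinsker's inequality and the comparison above, the law of its record in the original system is within

$$2|\mathcal C|\sqrt p+\sqrt{v_*/(r-v_*t)}$$

of the pure-noise law, for either value of the bit. Restoring units gives Eq. (8). ∎

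## S6. Technical Lemmas

### 1. Locality for short couplings

> **Lemma 1.** Let $Q$ and $Q'$ have drifts of bounded energy on $[0,t]$. Suppose their drifts coincide on a set $D$ of channels, where they have the form (S6) with no coupling longer than $\ell$. If $G\subset D$ is at distance at least $d$ from $\mathcal C\setminus D$, then the relative entropy of the two laws of $Y_G$ is at most
> $$|G|\,e^{e\kappa^2t-d/\ell}\,H(Q|Q').$$

We use the entropy hierarchy of Lacker, Yeung and Zhou [12], and derive it here for completeness. Let $H_G(s)$ be the relative entropy of $Y_G[0,s]$. For $G\subset D$, the marginal drifts are $\hat b_j=E_Q[b_j\mid Y_G]$ and $\hat b_j'=E_{Q'}[b_j\mid Y_G]$. Hence, for almost every $s$,

$$\dot H_G=\tfrac12\sum_{j\in G}E_Q(\hat b_j-\hat b'_j)^2.$$

Fields and couplings from within $G$ cancel in the difference. For $i\notin G$, let $\eta_i$ be the relative entropy of the two conditional laws of $Y_i[0,s]$ given $Y_G[0,s]$. By Pinsker's inequality, the coupling from $i$ contributes at most $J(j-i)\sqrt{2\eta_i}$. The chain rule gives $E_Q\eta_i=H_{G\cup\{i\}}-H_G$. By Cauchy–Schwarz,

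$$\dot H_G\le\kappa\sum_{j\in G}\ \sum_{i\notin G,\ |i-j|\le\ell}J(j-i)\,\big(H_{G\cup\{i\}}-H_G\big).\tag{S25}$$

If $D=\mathcal C$, the laws coincide. Otherwise, let $d_j$ be the distance from $j$ to $\mathcal C\setminus D$, and define

$$\bar H_G(s):=H(Q|Q')\,e^{e\kappa^2s}\sum_{j\in G}e^{-d_j/\ell}.$$

For $|i-j|\le\ell$ we have $e^{-d_i/\ell}\le e\cdot e^{-d_j/\ell}$. Thus $\bar H$ satisfies Eq. (S25) with the inequality reversed.

If $G\not\subset D$, then $H_G\le H(Q|Q')\le\bar H_G$. For $G\subset D$, use downward induction on $|G|$. The inductive hypothesis shows that $X_G=H_G-\bar H_G$ obeys $\dot X_G\le-c_GX_G$ for some constant $c_G\ge0$. Since $X_G(0)\le0$, it remains nonpositive. ∎

### 2. Probes control distant noise

> **Lemma 2.** Suppose that $|E^hF-EF|\le\Delta$ for every network of diameter at most $N$ and duration at most $t$, every observable at the origin, and every probe vanishing on $|j|<R$. Then
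> $$\Theta(t,R)\le C\Lambda\,(\Delta+N^{-2}).$$

We first bound the linear response to a probe. Let $\mathcal M=\sum_j\int h_j\,dW_j$, let $\mathcal E\le1$ be the energy of $h$, and put

$$f(\theta):=E\big[F\exp(\theta\mathcal M-\theta^2\mathcal E/2)\big].$$

This function is entire, with $|f(\theta)|\le e^{(\operatorname{Im}\theta)^2/2}$. For $\theta\in[-1,1]$, the drift $\theta h$ is a probe, so $|f(\theta)-f(0)|\le\Delta$.

By Cauchy's estimate on $|\theta|=2$, the Taylor polynomial of degree $2\Lambda$ approximates $f$ on $[-1,1]$ to within $e^2N^{-2}$. Bernstein's inequality states that a polynomial $q$ of degree $m$ satisfies $|q'(0)|\le m\sup_{[-1,1]}|q|$. Therefore

$$\Big|E\sum_j\int h_j\phi_j\,ds\Big|=|f'(0)|\le2\Lambda(\Delta+e^2N^{-2})=:\Delta'.\tag{S26}$$

We now choose the probe. Write $\Theta=\Theta(t,R)$, which we may assume is positive, and set

$$Z_s:=\sum_{|j|\ge R}\int_0^s\phi_j^2\,ds'.$$

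Restarting the network at time $s$ shows that $E[Z_t-Z_s\mid Y[0,s]]\le\Theta^2$. By the martingale representation, this conditional expectation has a version that is continuous in $s$. The bound thus holds at stopping times as well.

Let $s_*$ be the first time that $Z_s=\Theta^2$, or $t$ if there is no such time. Then

$$EZ_t\le EZ_{s_*}+\Theta^2P(s_*<t)\le2EZ_{s_*}.$$

Take $h_j=\phi_j/\Theta$ for $|j|\ge R$ and $s\le s_*$, and $h_j=0$ otherwise. This is a probe, so Eq. (S26) gives $EZ_{s_*}\le\Theta\Delta'$. Taking the supremum of $EZ_t$ over networks and observables yields $\Theta^2\le2\Theta\Delta'$, which proves the lemma. ∎
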